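\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[A distributed proximal point method on every network]{On the minimax optimality of a distributed proximal point method on every network with unequal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a network can minimize an expected convex Lipschitz loss in $T$ rounds of communication. The graph is arbitrary, and so is the number of i.i.d.\ samples held by each agent. Let $V(o,r)$ count the samples at distance less than $r$ from agent $o$, and put $N(T)=\max_o\min_{r\le T}(T/r)^2V(o,r)$. We construct a recursive proximal point method whose error is $N(T)^{-1/2}$ up to a subpolynomial factor. We prove a matching lower bound on every network, for all protocols with messages of polynomial length. The method uses the same nearby samples many times, at a price that depends on the logarithm of the dimension. For linear-span methods some such price is unavoidable: in exponentially large dimension the formula fails by a polynomial factor, even on a tree of degree three with equal sample sizes.
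\end{abstract}

\maketitle

\section{Introduction}

We study the problem
\begin{equation}\label{goal}
\min_{x\in\Omega} f(x)=\E_{z\sim\mathcal D}\,\ell(x,z),\qquad \Omega=\{x\in\R^d:\|x\|\le R\},
\end{equation}
on a network of $n$ agents. The distribution $\mathcal D$ is unknown. Agent $i$ holds $m_i$ samples, and its local cost $f_i$ is the average of their losses.

The distributed proximal point algorithm (DPPA) of \cite{MFGP} is the iteration
\[
x_i(t+1)=\argmin_x\Big(f_i(x)+\frac1{2\eta}\Big\|x-\sum_jw_{ij}x_j(t)\Big\|^2\Big).
\]
Choi \cite{C} showed that, for convex local costs, it is stable for every stepsize $\eta$ at which an associated penalized cost has a minimizer. For smooth local costs with a strongly convex sum, he also proved convergence to an $O(\eta)$-neighborhood of the optimizer. Since this error bound grows with $\eta$, it does not say what large proximal steps can achieve. We ask that question when the local costs come from independent samples, as in the experiments of \cite{C}. \emph{On a given network, what is the best accuracy attainable in $T$ rounds, and does a proximal point method attain it?}

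For unrelated local costs, optimal rates in terms of the spectral gap are known \cite{SBBLM,KAK}; see also \cite{AS}. The lower bounds in those works concern particular graphs and restricted classes of algorithms. Random data allow faster methods. Statistical preconditioning \cite{SSZ,ZX,HXBBM} uses the samples of one machine as a model of the whole cost. Its analysis relies on concentration of Hessians, which is not available for general convex losses in high dimension, where even uniform convergence of the values fails \cite{F}. The closest result to ours is that of Lee, Lin, Ma and Yang \cite{LLMY}. For smooth problems with condition number $\kappa$, a central server and $m$ samples on every machine, they show that about $\sqrt{\kappa/m}$ rounds suffice, and are necessary within a class of first-order methods. Their algorithm stores additional resampled data and uses each such sample once. To our knowledge, matching bounds were not known for a general graph or for unequal sample sizes.

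\begin{ass}\label{a1}
The communication graph is undirected and connected. The integers $m_i\ge0$ are arbitrary, with $M=\sum_im_i\ge1$.
\end{ass}

\begin{ass}\label{a2}
The $M$ samples are independent with law $\mathcal D$. Each loss $\ell(\cdot,z)$ is convex and $G$-Lipschitz on $\R^d$.
\end{ass}

Agents without data act as relays, so links with different delays are included. In each round of a \emph{protocol}, every agent sends one message to each neighbor. A message may be any function of the sender's samples, the messages it has received, and shared randomness. The graph, the sizes $m_i$ and the function $\ell$ are known to all. At the end one agent, chosen in advance, outputs $\hat x\in\Omega$, which can then be broadcast. The \emph{error} of the protocol is $\E f(\hat x)-\min_\Omega f$.

For integers $r,T\ge1$ we define
\begin{equation}\label{NT}
V(o,r)=\sum_{i:\,\dist(o,i)<r}m_i,\qquad N(T)=\max_{o}\ \min_{1\le r\le T}\ \frac{T^2}{r^2}\,V(o,r).
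\end{equation}
Note that $1\le N(T)\le M$. Our first two results show that the network behaves like a single machine with $N(T)$ samples. Throughout, $\log$ has base two, and $C,c>0$ denote absolute constants.

\begin{thm}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold. For $T\ge1$ put $N_*=N(T)$ and
\[
\Xi=2^{C\sqrt{\log(2N_*)\,\log\log(4dN_*)}}\,\log^C(4dN_*).
\]
There are protocols whose messages are single vectors of $\R^d$ and which have
\begin{enumerate}
\item error at most $CGR/\sqrt{N(T)}$ after at most $\Xi T$ rounds;
\item error at most $C\,\Xi\,GR/\sqrt{N(T)}$ after at most $T$ rounds.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
Let Assumption \ref{a1} hold, let $T,B\ge1$, and let $d\ge(2nMT)^C\log(2B)$. There is a convex $G$-Lipschitz loss with the following property. For every $T$-round protocol with $B$-bit messages, there is a distribution $\mathcal D$ on which the error is at least
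\[
\frac{c\,GR}{\log^2(2nT)\,\sqrt{N(T)}}.
\]
\end{thm}

The messages in Theorem \ref{thm1} can be rounded to polynomially many bits (Remark \ref{bits}). Hence, whenever $d$ is at least a fixed power of $2nMT$ and $\log d=(nMT)^{o(1)}$, the minimax error is
\[
GR\,N(T)^{-1/2}\,(nMT)^{\pm o(1)}
\]
for every graph, every allocation of the samples and every $T$. Table \ref{t1} compares this with earlier results, and Table \ref{t2} evaluates \eqref{NT} in some cases. On the complete graph, for example, about $\sqrt{M/\max_im_i}$ rounds give the centralized error $GR/\sqrt M$. So one agent with many samples speeds up the whole network, even if every other agent holds a single sample.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Network & Data & Error & Lower bound & Paper\\ \hline
spectral gap $\gamma$ & arbitrary costs & $1/(T\sqrt\gamma)$ & worst graph, span & \cite{SBBLM}\\ \hline
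server & random, $m_i=m$ & $1/(T\sqrt m)$ & span, smooth case & \cite{LLMY}\\ \hline
any graph & i.i.d., any $m_i$ & $1/\sqrt{N(T)}$ & each graph, all protocols & here\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Error after $T$ rounds for $G=R=1$, up to subpolynomial factors. The first two rows omit the sampling error $1/\sqrt M$. The second is derived from \cite{LLMY} by smoothing and regularization.}\label{t1}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|}\hline
Network & Order of $N(T)$\\ \hline
complete graph, any $m_i$ & $\min\{T^2\max_im_i,\ M\}$\\ \hline
cycle, $m_i=m$ & $m\min\{T,n\}$\\ \hline
square grid, $m_i=m$ & $m\min\{T^2,n\}$\\ \hline
$k$ equal paths joined at one end, $m_i=m$ & $m\min\{T^2,kT,n\}$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{The effective sample size on some networks.}\label{t2}
\end{table}

The factor $\Xi$ depends on $d$, although the centralized error does not. Our third result explains this. Call a protocol a \emph{span protocol} if every agent starts from $0$ and forms new vectors only in the following ways:
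\begin{itemize}
\item linear combinations of vectors that it has formed or received;
\item gradients of its own losses at such vectors;
\item proximal points at such vectors, over $\R^d$ or $\Omega$, of nonnegative combinations of its own losses.
\end{itemize}
The coefficients and the number of vectors per message are unrestricted. This class contains the DPPA with any stepsizes, weights and momentum. Let $\mathcal F_T$ be the family of sets of samples whose owners all lie on one walk of length at most $T$, and put
\[
Z_T(\tau)=\sum_{A\in\mathcal F_T}\tau^{|A|}.
\]

\begin{thm}\label{thm3}
Let Assumption \ref{a1} hold, and let $T\ge1$ and $0<\tau\le1$. In dimension $d=2^{2M^2}$ there are a differentiable convex $G$-Lipschitz loss and a distribution on which every $T$-round span protocol has error at least
\begin{equation}\label{Zb}
\frac{c\,GR\sqrt\tau}{1+\log Z_T(\tau)}.
\end{equation}
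In particular, the following hold.
\begin{enumerate}
\item Take the complete graph with $n\ge2$, $m_1=m\ge T$ and all other $m_i=1$. Then $N(T)\asymp\min\{mT^2,M\}$, but the error is at least $cGR/(\sqrt{mT}\log n)$.
\item There are arbitrarily large trees of maximum degree three such that, for $m_i=m$, we have $N(T)\asymp m\min\{T^2,n\}$, but the error is at least $cGR/(\sqrt m\,T^{3/4}\log n)$ for $T\le cn$.
\end{enumerate}
\end{thm}

On these trees the centralized error is reached in $n^{1/2+o(1)}$ rounds when $d$ and $m$ are polynomial in $n$. A span protocol that works in all dimensions needs $n^{2/3-o(1)}$ rounds. Theorem \ref{thm3} concerns span protocols only, and we do not determine the minimax error in exponential dimension.

Our method computes one proximal step with a very large stepsize by alternating two reductions. The first shrinks the stepsize, and is the accelerated proximal point method \cite{G,LMH}. The second replaces the data by a small subset located closer to a hub. It uses the gradient correction of \cite{JZ,SSZ} and a stability argument in the manner of \cite{BE,WWS}, with weights designed for sampling without replacement. A similar alternation underlies recursive preconditioning of linear systems \cite{ST}.

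On an irregular network the few samples near the hub must serve in all recursive calls. We make this possible by adding a little noise to each accurate answer. This device goes back to Saks and Zhou \cite{SZ}, and Jin, Karmarkar, Sidford and Wang \cite{JKSW} used it to reuse samples in variance reduction. Here it is applied at all scales simultaneously.

Theorem \ref{thm2} builds on the chains of \cite{AS,LLMY}, the nearly orthogonal construction of \cite{F}, and the pointer jumping argument of Viola and Wigderson \cite{VW}. Its new ingredient is an interleaving of links of different rarities, which obstructs every possible hub at its own worst scale.

Section \ref{s2} contains the sequential estimates for the two reductions, and Section \ref{s3} shows that they can be composed while reusing the samples. Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. By scaling, we assume $G=R=1$ from now on.

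\section{Sequential estimates}\label{s2}

In this section and the next, we fix convex functions $\phi_1,\dots,\phi_N$ on $\R^d$ whose gradients are $1$-Lipschitz and have norm at most $2/\sqrt N$. For a \emph{query} $(w,y)\in[0,1]^N\times\R^d$ we set
\[
\Phi(x)=\sum_{a=1}^Nw_a\phi_a(x)+\frac12\|x-y\|^2,\qquad P(w,y)=\argmin_x\Phi(x).
\]
We write $x^\circ=P(w,y)$ and $\Delta(x)=\Phi(x)-\Phi(x^\circ)$. The symbols $g,g_t$ always denote fresh standard Gaussian vectors. Since $\Phi$ is $1$-strongly convex and $2N$-smooth, we have
\begin{equation}\label{basic}
\tfrac12\|x-x^\circ\|^2\le\Delta(x),\qquad \Delta(y)\le2N,\qquad \E\Delta(x+\sigma g)\le\Delta(x)+Nd\sigma^2 .
\end{equation}
For a convex $1$-smooth function, the squared distance between two gradients is at most twice the Bregman divergence. Summing over $a$ gives
\begin{equation}\label{coco}
\sum_aw_a\|\nabla\phi_a(x)-\nabla\phi_a(x^\circ)\|^2\le2\Delta(x).
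\end{equation}

Fix integers $K\ge4$ and $k\ge1$. The first reduction divides the weights by $K^2$. Starting from $x_{-1}=x_0=y$, it iterates
\begin{equation}\label{itA}
\begin{split}
u_t&=x_t+\frac{K-1}{K+1}(x_t-x_{t-1}),\\
x_{t+1}&=P\big(K^{-2}w,\ u_t+K^{-2}(y-u_t)\big)+\sigma g_t .
\end{split}
\end{equation}

\begin{prop}\label{pA}
The iteration \eqref{itA} satisfies
\[
\E\|x_{Kk}-x^\circ\|^2\le8N2^{-k}+K(2N+K^2)d\sigma^2 .
\]
\end{prop}

\begin{proof}
Put $e=x_t-x^\circ$, $b_t=Kx_t-(K-1)x_{t-1}-x^\circ$ and $A_t=\Delta(x_t)+\frac12\|b_t\|^2$. The point $x^+=x_{t+1}-\sigma g_t$ minimizes the $K^2$-strongly convex function $\Phi+\frac{K^2-1}2\|\cdot-u_t\|^2$. Comparing it with $v=x_t-e/K$, we obtain
\[
\Delta(x^+)+\frac{K^2}2\|x^+-v\|^2\le\Delta(v)+\frac{K^2-1}2\|u_t-v\|^2 .
\]
Strong convexity gives
\[
\Delta(v)\le\Big(1-\frac1K\Big)\Delta(x_t)-\frac{K-1}{2K^2}\|e\|^2 .
\]
Since $u_t-v=\frac{Kb_t+e}{K(K+1)}$, convexity of the squared norm gives
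\[
\frac{K^2-1}2\|u_t-v\|^2\le\frac{K-1}{2K^2}\big(K\|b_t\|^2+\|e\|^2\big).
\]
The two right-hand sides add up to $(1-1/K)A_t$. Moreover $b_{t+1}=K(x^+-v)+K\sigma g_t$. Using \eqref{basic}, we find
\[
\E A_{t+1}\le(1-1/K)\,\E A_t+(N+K^2/2)d\sigma^2 .
\]
We conclude by iterating, since $A_0\le4N$ and $\|x_t-x^\circ\|^2\le2A_t$.
\end{proof}

The second reduction exchanges small weights for a small support. Let $p=12/K^2$. Let $\xi_1,\dots,\xi_N$ be independent \emph{labels} with $\mathbb P(\xi_a=t)=p(1-p)^{t-1}$ for $t\ge1$, and define
\[
c_a(t)=\begin{cases}1&\text{if }\xi_a<t,\\ 1/p&\text{if }\xi_a=t,\\ 0&\text{if }\xi_a>t.\end{cases}
\]
Thus a function that has already been drawn keeps its true weight, and the newly drawn functions stand in for all the others. For $w\in[0,K^{-2}]^N$, start from $x_0=y$ and iterate
\begin{equation}\label{itB}
x_t=P\Big(\big(c_a(t)w_a\big)_a,\ \ y+\sum_a(c_a(t)-1)\,w_a\nabla\phi_a(x_{t-1})\Big)+\sigma g_t .
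\end{equation}
The new weights lie in $[0,1/12]$. For $t\le k$ they vanish unless $\xi_a\le k$.

\begin{prop}\label{pB}
For a fixed query with $w\in[0,K^{-2}]^N$, the iteration \eqref{itB} satisfies
\[
\E\|x_k-x^\circ\|^2\le4N2^{-k}+4Nd\sigma^2 .
\]
\end{prop}

\begin{proof}
Fix $t$, and condition on the earlier noise and on the variables $\min\{\xi_a,t\}$. Then $u=x_{t-1}$ is fixed. The variables $c_a=c_a(t)$ are independent with mean one: each is either the constant $1$, or equals $1/p$ with probability $p$ and $0$ otherwise. Set
\[
\psi_a(x)=\phi_a(x)-\langle\nabla\phi_a(u),x\rangle,\qquad \Psi=\Phi+\sum_a(c_a-1)w_a\psi_a .
\]
The function $\Psi$ is $1$-strongly convex, and its minimizer is $\tilde x=x_t-\sigma g_t$. Since $\E\Psi(\tilde x)\le\E\Psi(x^\circ)=\Phi(x^\circ)$, we have
\begin{equation}\label{gap}
\E\Delta(\tilde x)\le\sum_aw_a\,\E\big[(1-c_a)\psi_a(\tilde x)\big].
\end{equation}

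Consider an index $a$ for which $c_a$ is random, and fix the other coefficients. Let $x^-$ and $x^+$ be the values of $\tilde x$ for $c_a=0$ and $c_a=1/p$. The two versions of $\Psi$ differ by $(w_a/p)\psi_a$, so strong convexity gives $\|x^--x^+\|\le\frac1{12}\|\nabla\psi_a(x^-)\|$. Averaging over $c_a$ and using the convexity of $\psi_a$, we get
\[
\begin{split}
\E_{c_a}\big[(1-c_a)\psi_a(\tilde x)\big]&=(1-p)\big(\psi_a(x^-)-\psi_a(x^+)\big)\\
&\le\frac{1-p}{12}\|\nabla\psi_a(x^-)\|^2\le\frac1{12}\E_{c_a}\|\nabla\psi_a(\tilde x)\|^2 .
\end{split}
\]
By \eqref{coco}, $\sum_aw_a\|\nabla\psi_a(\tilde x)\|^2\le4\Delta(\tilde x)+4\Delta(u)$. Hence \eqref{gap} yields $\E\Delta(\tilde x)\le\frac13\E\Delta(\tilde x)+\frac13\Delta(u)$, that is, $\E\Delta(\tilde x)\le\frac12\Delta(u)$. Removing the conditioning, we obtain
\[
\E\Delta(x_t)\le\tfrac12\E\Delta(x_{t-1})+Nd\sigma^2 ,
\]
and the claim follows from \eqref{basic}.
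\end{proof}

\section{Stability under reuse of the samples}\label{s3}

Proposition \ref{pB} requires a query that is independent of the labels, whereas we need to use the same labels for many adaptive queries.

Consider a routine that depends on a random \emph{seed} $\xi$, which is drawn once, and on fresh noise at each call. Let $\mu_\xi(q)$ be the law of its answer to the query $q=(w,y)$ when the seed is $\xi$. Let $\mathcal N_\sigma(q)$ be the law of $P(q)+\sigma g$. We call the routine \emph{$(\sigma,\gamma)$-accurate} if
\[
\E_\xi\TV\big(\mu_\xi(q),\mathcal N_\sigma(q)\big)\le\gamma
\]
for every fixed query $q$ in its domain, where $\TV$ is the total variation distance. This is a version of the pseudo-independence of \cite{JKSW}.

\begin{lem}\label{reuse}
Let $\mathsf R'$ be $(\sigma',\gamma')$-accurate with seed $\xi$. Suppose that a routine $\mathsf R$, with its own seed $\zeta$ independent of $\xi$, answers a query $q$ as follows. It makes $Q$ adaptive calls to $\mathsf R'$, computes a point $\tilde x$, and returns $\tilde x+\sigma g$. Assume that $\E\|\tilde x-P(q)\|\le\delta$ for each $q$ in the ideal run, where every call $q'$ is answered by a draw from $\mathcal N_{\sigma'}(q')$. Then $\mathsf R$ is $(\sigma,\,Q\gamma'+\delta/\sigma)$-accurate with seed $(\zeta,\xi)$.
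\end{lem}

\begin{proof}
Fix $q,\zeta,\xi$. As long as the real and ideal runs agree, couple their next answers maximally. Let $q_1,\dots,q_Q$ be the queries of the ideal run. The two runs separate with probability at most
\[
\sum_{t=1}^Q\E\big[\TV\big(\mu_\xi(q_t),\mathcal N_{\sigma'}(q_t)\big)\,\big|\,\zeta,\xi\big].
\]
The law of the ideal run does not depend on $\xi$. So the average of this sum over the seeds is at most $Q\gamma'$.

Two Gaussian laws with covariance $\sigma^2I$ and means $x,x'$ are at total variation distance at most $\|x-x'\|/\sigma$. Therefore, given $\zeta$, the law of the ideal output is within $\E[\|\tilde x-P(q)\|\mid\zeta]/\sigma$ of $\mathcal N_\sigma(q)$. Averaging over $\zeta$ and using the triangle inequality completes the proof.
\end{proof}

Let $L\ge1$ be an integer, and let $D\ge2$ satisfy
\begin{equation}\label{par}
k\ge18L^2\log D,\qquad 2Kk\le D,\qquad 8N+K(2N+K^2)d\le D^2 .
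\end{equation}
Put $\sigma_j=D^{-(j+1)^2}$, and draw independent label vectors $\xi^0,\dots,\xi^{L-1}$. We define routines $\mathsf R_{2L},\dots,\mathsf R_0$ as follows, where $0\le l<L$.
\begin{itemize}
\item $\mathsf R_{2L}$ returns $P(w,y)+\sigma_{2L}g$.
\item $\mathsf R_{2l+1}$ accepts weights in $[0,K^{-2}]$. It runs $k$ steps of \eqref{itB} with the labels $\xi^l$ and returns $x_k+\sigma_{2l+1}g$.
\item $\mathsf R_{2l}$ accepts weights in $[0,1]$. It runs $Kk$ steps of \eqref{itA} and returns $x_{Kk}+\sigma_{2l}g$.
\end{itemize}
For $j<2L$, each expression $P(\cdot,\cdot)+\sigma g_t$ in the iteration of $\mathsf R_j$ is replaced by a call to $\mathsf R_{j+1}$. The labels are never redrawn.

\begin{prop}\label{pR}
For $0\le j\le2L$, the routine $\mathsf R_j$ is $(\sigma_j,D^{-j-1})$-accurate.
\end{prop}

\begin{proof}
This is clear for $j=2L$. Assume that it holds for $j+1$. By \eqref{par} we have $2^{-k}\le\sigma_{2L}^2\le\sigma_{j+1}^2$. Propositions \ref{pA} and \ref{pB} then show that the ideal run of $\mathsf R_j$ has mean square error at most $D^2\sigma_{j+1}^2$. The routine $\mathsf R_j$ makes at most $Kk\le D/2$ calls, and its own labels are independent of those of $\mathsf R_{j+1}$. Lemma \ref{reuse} therefore applies, and gives the bound
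\[
\frac D2\,D^{-j-2}+\frac{D\sigma_{j+1}}{\sigma_j}=\frac12D^{-j-1}+D^{-2j-2}\le D^{-j-1}.\qedhere
\]
\end{proof}

\section{Convergence result}\label{s4}

We now run the recursion on the network.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let the \emph{hub} $o$ attain the maximum in \eqref{NT}. Fix an integer $1\le N\le N_*$. We construct a protocol with
\begin{equation}\label{claim}
\text{error at most }44/\sqrt N\quad\text{after at most }\Xi T\sqrt{N/N_*}\text{ rounds.}
\end{equation}
Part (1) follows by taking $N=\lfloor N_*\rfloor$. Part (2) follows by taking $N=\lfloor N_*/\Xi^2\rfloor$ if this is positive. Otherwise the output $0$ has error at most $1\le\Xi/\sqrt{N_*}$.

\emph{Parameters.} Set
\[
L=\Big\lceil\sqrt{\tfrac{\log(2N_*)}{\log\log(4dN_*)}}\Big\rceil,\qquad D=(4dN_*)^{C_0},
\]
\[
k=\lceil18L^2\log D\rceil,\qquad K=\big\lceil\sqrt{12k}\,(4N_*)^{1/L}\big\rceil .
\]
Then \eqref{par} holds if the absolute constant $C_0$ is large enough, and $k\le C\log^2(4dN_*)$.

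\emph{Placement of the labels.} Let $S_0=\{1,\dots,N\}$ and $S_{l+1}=\{a\in S_l:\xi^l_a\le k\}$. Every query made to $\mathsf R_{2l}$ or $\mathsf R_{2l+1}$ has weights supported in $S_l$. We use the $N$ samples nearest to $o$, with ties broken by a fixed rule. After drawing the labels, we name these samples $z_1,\dots,z_N$ so that each $S_l$ indexes the $|S_l|$ nearest ones. The naming depends only on the labels. Hence $z_1,\dots,z_N$ are i.i.d.\ and independent of the labels.

\emph{Error.} Define
\[
\bar\ell(x,z)=\min_v\Big(\ell(v,z)+\dist(v,\Omega)+\frac{\sqrt N}2\|v-x\|^2\Big),\qquad \phi_a=\frac{\bar\ell(\cdot,z_a)}{\sqrt N}.
\]
The Moreau envelope $\bar\ell$ is convex, $2$-Lipschitz and $\sqrt N$-smooth. It lies below $\ell+\dist(\cdot,\Omega)$ by at most $2/\sqrt N$. In particular, the $\phi_a$ satisfy the hypotheses of Section \ref{s2}. The owner of $z_a$ computes $\nabla\phi_a$ by one proximal step on that sample.

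The point $x^\circ=P(\mathbf1,0)$ minimizes $\frac1N\sum_a\bar\ell(x,z_a)+\lambda\|x\|^2$ with $\lambda=1/(2\sqrt N)$. For a convex $2$-Lipschitz loss with expectation $\bar f$, the stability bound \cite[Corollary 13.8]{SB} states that
\[
\E\bar f(x^\circ)\le\bar f(v)+\lambda\|v\|^2+\frac8{\lambda N}\qquad\text{for all }v.
\]
Let $\Pi$ be the projection onto $\Omega$. Since $f(\Pi x)\le f(x)+\dist(x,\Omega)$, it follows that $\E f(\Pi x^\circ)-\min_\Omega f\le19/\sqrt N$.

The hub outputs $\hat x=\Pi\,\mathsf R_0(\mathbf1,0)$. The function $f\circ\Pi-\min_\Omega f$ is $1$-Lipschitz with values in $[0,2]$. Applying Proposition \ref{pR} conditionally on $z_1,\dots,z_N$, we get
\begin{equation}\label{err}
\E f(\hat x)-\min_\Omega f\le\frac{19}{\sqrt N}+\frac{\sqrt d+2}D\le\frac{22}{\sqrt N}.
\end{equation}

\emph{Fixing the labels.} Put $\rho=kp=12k/K^2\le(4N_*)^{-2/L}$, so that $\E|S_l|\le N\rho^l$. By Markov's inequality, with probability at least $1/2$,
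\begin{equation}\label{sizes}
|S_l|\le2(L+1)N\rho^l\qquad\text{for }0\le l\le L.
\end{equation}
The error is nonnegative for every value of the labels. By \eqref{err}, we can therefore fix labels that satisfy \eqref{sizes} and give error at most $44/\sqrt N$ on average; to do so without knowing $\mathcal D$, we draw them from the shared randomness conditionally on \eqref{sizes}. Since $2(L+1)N\rho^L<1$, the set $S_L$ is empty. Thus $\mathsf R_{2L}$ is only asked for $P(0,y)=y$, which requires no data.

\emph{Rounds.} The hub stores all iterates and generates the noise. The weights depend only on the labels and the loop counters, so all agents know them. Communication is needed only for the sum in \eqref{itB}. The hub sends $x_{t-1}$ down a shortest-path tree, and partial sums come back. In $\mathsf R_{2l+1}$ this takes $2r_l$ rounds, where $r_l$ is the largest distance from $o$ to a sample of $S_l$, and $r_l=0$ if $S_l$ is empty.

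If $r_l\ge1$, then $V(o,r_l)<|S_l|\le N_*\le V(o,T)$. Hence $r_l<T$, and \eqref{NT} gives $N_*r_l^2/T^2\le V(o,r_l)<|S_l|$. So in all cases
\[
r_l\le T\sqrt{|S_l|/N_*}.
\]
The step \eqref{itB} is executed $(Kk^2)^{l+1}$ times in total by $\mathsf R_{2l+1}$. Since $K\sqrt\rho=\sqrt{12k}$, the number of rounds is at most
\[
\sum_{l=0}^{L-1}2r_l(Kk^2)^{l+1}\le2T\sqrt{\frac{2(L+1)N}{N_*}}\;Kk^2\sum_{l=0}^{L-1}\big(\sqrt{12}\,k^{5/2}\big)^l .
\]
The factor multiplying $T\sqrt{N/N_*}$ has logarithm at most
\[
C\big(L^{-1}\log(2N_*)+L\log\log(4dN_*)\big).
\]
By the choice of $L$, this factor is at most $\Xi$. This proves \eqref{claim}.
\end{proof}

\begin{rem}\label{bits}
For fixed noise, the protocol is a composition of $J=O(L(Kk^2)^L)$ maps, each of which is $O(N)$-Lipschitz, and $J$ is bounded by a polynomial in $M$ and $\log(2d)$. Outside an event of probability $1/D$, all noise vectors have norm at most $JD\sqrt d$, and then all messages have norm at most $(CD)^{CJ}$. Rounding errors are amplified by at most $n(CN)^{CJ}$. So $O(dJ\log(nD))$ bits per message suffice, at the cost of a larger constant in the error.
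\end{rem}

\section{Lower bound}\label{s5}

We first prove a communication lemma, then choose how rarely each piece of information occurs in the samples, and finally encode the construction in a convex loss.

Let $[b]=\{1,\dots,b\}$. Tables $\pi_j:[b]^{j-1}\to[b]$, $1\le j\le k$, determine a path by $v_0=\emptyset$ and $v_j=(v_{j-1},\pi_j(v_{j-1}))$. Their \emph{answer} is the last letter of $v_k$. We say that sets of agents $\mathcal H_1,\dots,\mathcal H_k$ are \emph{$T$-separated} if
\[
\sum_{j=1}^{k-1}\dist(i_j,i_{j+1})>T\qquad\text{whenever }i_1\in\mathcal H_1,\dots,i_k\in\mathcal H_k .
\]
The following lemma adapts the argument of \cite{VW} to a network.

\begin{lem}\label{ptr}
Let $\mathcal H_1,\dots,\mathcal H_k$ be $T$-separated and let $b$ be a perfect square. Draw the tables independently and uniformly, and give $\pi_j$ to the agents of $\mathcal H_j$. In a deterministic $T$-round protocol with $B$-bit messages, a given agent $i_0$ finds the answer with probability at most $k(\Lambda+2)/\sqrt b$, where
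\[
\Lambda=n(T+1)B',\qquad B'=nB+\lceil\log b\rceil .
\]
\end{lem}

\begin{proof}
Put $t_0(i)=0$ and $t_j(i)=\min_{i'\in\mathcal H_j}\big(t_{j-1}(i')+\dist(i',i)\big)$, with $\min\emptyset=\infty$. Then $t_j(i)\le t_j(i')+1$ for neighbors $i,i'$. Also $t_j\ge t_{j-1}$, with equality on $\mathcal H_j$, and $t_k(i_0)>T$.

For $0\le j<k$, a \emph{$j$-instance} is a family of uniform tables $\pi_l:[b]^{l-j-1}\to[b]$ with $j<l\le k$. Its answer is the last letter of its path. It consists of a root letter and, if $j<k-1$, of $b$ independent $(j+1)$-instances, one of which is selected by the root letter.

A \emph{$(j,h)$-protocol} receives $h$ independent $j$-instances, and agent $i$ sees their tables $\pi_l$ when $i\in\mathcal H_l$. Call a pair $(i,t)$ \emph{active} if $t_j(i)\le t\le T$. The protocol attaches a string of $hB'$ bits to each active pair $(i,t)$. This string is a function of what $i$ sees and of the strings at the active pairs $(i',t')$ with $t'<t$ and $\dist(i,i')\le1$. The $h$ guesses are functions of the string at $(i_0,T)$, or constants if that pair is not active.

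Let $Y$ be the number of correct guesses. We claim that every $(j,h)$-protocol satisfies
\begin{equation}\label{mom}
\E e^Y\le e^{h\epsilon_j},\qquad \epsilon_j=(k-j)(\Lambda+2)/\sqrt b .
\end{equation}
The given protocol is a $(0,1)$-protocol, so \eqref{mom} and Jensen's inequality prove the lemma.

Call an active pair \emph{early} if $t<t_{j+1}(i)$, and \emph{late} otherwise. Agents of $\mathcal H_{j+1}$ have no early pairs, and an early string uses only early strings. Hence the early strings do not depend on the root letters. If $j=k-1$, the pair $(i_0,T)$ is not late, so the guesses are constants. Then $\E e^Y\le(1+2/b)^h$, which implies \eqref{mom}.

Now let $j<k-1$, assume \eqref{mom} for $j+1$, and put $q=\sqrt b$. Run the protocol $q$ times, with independent root letters and the same subinstances. Let $Y_1,\dots,Y_q$ be the scores. By Jensen's inequality, conditioning on the subinstances,
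\[
(\E e^Y)^q\le\E e^{Y_1+\dots+Y_q}.
\]
The runs make $qh$ selections of subinstances. Let $U$ count the selections that repeat an earlier one. Given the earlier selections, each is a repeat with probability at most $q/b$. So $\E e^U\le(1+2q/b)^{qh}\le e^{2h}$.

Fix all root letters and all unselected subinstances. The early strings are common to the $q$ runs and take at most $2^{h\Lambda}$ values. For each value $s$, define a $(j+1,qh)$-protocol as follows. Its inputs are the subinstances at their first selections, together with an unused independent instance for each repeat. It executes the late parts of the $q$ runs in parallel, using $s$ for the early strings, and makes the same guesses as those runs. Let $Y_s'$ be its score. When $s$ is the true value of the early strings, $Y_1+\dots+Y_q\le Y_s'+U$. Therefore $e^{Y_1+\dots+Y_q}\le e^U\sum_se^{Y'_s}$, and the induction hypothesis gives
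\[
(\E e^Y)^q\le e^{2h}\,2^{h\Lambda}\,e^{qh\epsilon_{j+1}}\le e^{qh\epsilon_j}.\qedhere
\]
\end{proof}

The quantity $N(T)$ enters through the next lemma.

\begin{lem}\label{gates}
There are numbers $p_1,\dots,p_k\in[1/(64M),1/2]$, each a power of two, such that
\[
\sum_{j=1}^kp_j^{-1/2}\le C\log^2(2nT)\sqrt{N(T)}
\]
and the following holds. Give each sample the mark $j$ with probability $p_j$, independently over the samples and over $j$. Let $\mathcal H_j$ be the set of agents that own a sample with mark $j$. Then $\mathcal H_1,\dots,\mathcal H_k$ are $T$-separated with probability at least $3/4$.
\end{lem}

\begin{proof}
Define $S$ by $T<2^S\le2T$, and put $V_s=4^{s+1}N(T)/T^2$. By \eqref{NT}, each agent $o$ with $m_o\ge1$ has a radius $r\le T$ for which $V(o,r)\le N(T)r^2/T^2$. Its \emph{scale} $s(o)=\lfloor\log r\rfloor<S$ satisfies $V(o,2^{s(o)})\le V_{s(o)}$. Let $s_0$ be the least scale that occurs. Then $1\le V_s\le16M$ for $s_0\le s\le S$.

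A \emph{gate of scale $s$} consists of $\omega=\lceil\log(16nT)\rceil$ consecutive indices $j$, for which $p_j$ is the power of two in $(1/(4V_s),1/(2V_s)]$. Let the word $\mathsf W_{s_0}$ be one gate of scale $s_0$, and let
\[
\mathsf W_s=\big(\mathsf W_{s-1},\ \text{a gate of scale }s,\ \mathsf W_{s-1}\big).
\]
Our sequence is $\mathsf W_S$. It has $2^{S-s}$ gates of scale $s$, and fewer than $4T$ gates in all. Thus
\[
\sum_jp_j^{-1/2}\le\sum_{s=s_0}^S2^{S-s}\,\omega\cdot2\sqrt{V_s}\le8\omega(S+1)\sqrt{N(T)} .
\]

Fix an agent $o$ of scale $s$ and a gate of scale $s$. Each mark of the gate occurs at distance less than $2^s$ from $o$ with probability at most $1/2$. So all of them do with probability at most $2^{-\omega}$. By a union bound, with probability at least $3/4$ this happens for no such agent and gate. We work on that event.

We show by induction on $s$ that, if agents $i_j\in\mathcal H_j$ of scale at most $s$ are chosen along a copy of $\mathsf W_s$, then their consecutive distances add up to at least $2^s$. Suppose first that one of them, say $o$, has scale exactly $s$, which is always so for $s=s_0$. Then one of the agents chosen for the gate of scale $s$ is at distance at least $2^s$ from $o$, and the triangle inequality gives the claim. Otherwise all scales are at most $s-1$, and each of the two copies of $\mathsf W_{s-1}$ contributes $2^{s-1}$. For $s=S$ the total is at least $2^S>T$.
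\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $p_1,\dots,p_k$ from Lemma \ref{gates}. With the convention $1/p_{k+1}=0$, put
\[
H=\max_j\frac1{p_j},\qquad \gamma_j=\Big(\frac1{p_j}+\frac1{p_{j+1}}\Big)^{1/2},\qquad \Gamma=\sum_{j=1}^k\gamma_j,
\]
\[
\alpha_j=\sqrt{\frac{\gamma_j}{H\Gamma}},\qquad \delta=\frac1{8H\Gamma}.
\]
Then $k\le\Gamma\le2\sum_jp_j^{-1/2}$. Choose a perfect square $b$ such that
\begin{equation}\label{bch}
8H\Gamma\cdot k(\Lambda+2)/\sqrt b\le1/4 ,
\end{equation}
where $\Lambda$ is as in Lemma \ref{ptr}. This is possible with $\log b\le C\log(2nMTB)$.

Choose unit vectors $e_u\in\R^{d'}$, indexed by the words $u$ over $[b]$ of lengths $1$ to $k$, with $|\langle e_u,e_{u'}\rangle|\le\delta$ for $u\ne u'$. By Hoeffding's inequality, random sign vectors achieve this with $d'\le C\delta^{-2}k\log b$. The hypothesis on $d$ ensures that $d\ge Hkd'$. We may therefore select disjoint blocks $x_{a,j}\in\R^{d'}$ of $x\in\R^d$, for $a\in[H]$ and $j\in[k]$.

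\emph{The loss.} Set $X_a(\emptyset)=1$, and $X_a(u)=\langle e_u,x_{a,j}\rangle/\alpha_j$ for $u\in[b]^j$. For each $a\in[H]$ take tables $\pi_{a,1},\dots,\pi_{a,k}$, with path $v_{a,0},\dots,v_{a,k}$. Define the convex functions
\[
\varphi_{a,j}(x)=\max_{u\in[b]^{j-1}}\Big(X_a(u)-X_a\big(u,\pi_{a,j}(u)\big)-2\delta\Big)_+ .
\]
A sample $z$ consists of independent uniform subsets $I_j\subset[H]$ of size $p_jH$, together with the tables $\pi_{a,j}$ for $a\in I_j$. Its loss is
\[
\ell(x,z)=\beta\sum_{j=1}^k\frac1{p_j}\sum_{a\in I_j}\varphi_{a,j}(x),\qquad \beta=\frac1{\sqrt2H\Gamma}.
\]
This is a fixed function of $(x,z)$, and only $\mathcal D$ depends on the choice of the tables. The block $x_{a,j}$ appears only in $\varphi_{a,j}$ and $\varphi_{a,j+1}$. So every subgradient of $\ell$ has squared norm at most
\[
\sum_j\frac{2\beta^2}{\alpha_j^2}\Big(\frac H{p_j}+\frac H{p_{j+1}}\Big)=2\beta^2H^2\Gamma^2=1 .
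\]
The expected loss is $f=\beta\sum_{a,j}\varphi_{a,j}$. The point with blocks $x_{a,j}=\alpha_je_{v_{a,j}}$ has norm one, and every $\varphi_{a,j}$ vanishes there. Hence $\min_\Omega f=0$. For arbitrary $x$, taking $u=v_{a,j-1}$ in each maximum gives
\begin{equation}\label{tele}
\sum_j\varphi_{a,j}(x)\ge1-X_a(v_{a,k})-2k\delta\ge\frac34-X_a(v_{a,k}).
\end{equation}

\emph{The output misses the end of each path.} Draw all tables uniformly, fix $a$, and evaluate $X_a$ at the output $\hat x$. Let $\mathcal L$ be the set of $u\in[b]^k$ with $X_a(u)>1/2$. Since $\|\hat x\|\le1$,
\[
\frac{|\mathcal L|^2\alpha_k^2}4\le\Big\|\sum_{u\in\mathcal L}e_u\Big\|^2\le|\mathcal L|+\delta|\mathcal L|^2 .
\]
As $\alpha_k^2\ge8\delta$, it follows that $|\mathcal L|\le8H\Gamma$.

Give a sample the mark $j$ if $a\in I_j$. These marks have the law described in Lemma \ref{gates}. Condition on the sets $I_j$ of all samples, on the randomness of the protocol, and on the tables $\pi_{a',j}$ with $a'\ne a$. What remains is a deterministic protocol in which $\pi_{a,j}$ is given to the agents of $\mathcal H_j$. Suppose that these sets are $T$-separated. For each $s\le8H\Gamma$, apply Lemma \ref{ptr} to the protocol that guesses the last letter of the $s$-th element of $\mathcal L$, if there is one. By \eqref{bch}, $v_{a,k}\in\mathcal L$ with conditional probability at most $1/4$.

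Consequently $X_a(v_{a,k})\le1/2$ with probability at least $1/2$. By \eqref{tele},
\[
\E f(\hat x)\ge\frac{\beta H}8=\frac1{8\sqrt2\,\Gamma}\ge\frac c{\log^2(2nT)\sqrt{N(T)}} .
\]
This is an average over the tables, so it holds for some fixed choice of them.
\end{proof}

\section{Dependence on the dimension}\label{s6}

The last proof uses a consistent linear system on which span protocols compute polynomials.

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $Z=Z_T(\tau)$, $\theta=\tau/10$ and $k=\lceil\log Z\rceil+12$.

The interpolation formula of M.~Riesz \cite[Chapter X]{Z} provides nodes $\vartheta_j$ and coefficients $\lambda_j$, with $\sum_j|\lambda_j|=2k+1$, such that $h'(0)=\sum_j\lambda_jh(\vartheta_j)$ for every trigonometric polynomial $h$ of degree at most $2k+1$. Let $\nu_0$ be the probability measure that puts mass $|\lambda_j|/(2k+1)$ at $\sin^2\vartheta_j$. Let $Q$ be a real polynomial of degree at most $k$ with $Q(0)=1$. Applying the formula to $h(\vartheta)=\sin\vartheta\,Q(\sin^2\vartheta)$ and using the Cauchy--Schwarz inequality, we get
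\begin{equation}\label{riesz}
\int sQ(s)^2\,d\nu_0(s)\ge\frac1{(2k+1)^2}.
\end{equation}

\emph{The instance.} Let $\nu$ be the average of the point mass at $\theta$ and the image of $\nu_0$ under $s\mapsto\theta s$. Put $J=2M^2$. Draw $p\sim\nu$, and then draw $\chi\in\{0,1\}^J$ with independent Bernoulli$(p)$ coordinates. Let $\mu$ be the law of $\chi$. We identify $\R^d$ isometrically with $L^2(\mu)$, so that vectors are functions of $\chi$. Let $\mathcal D$ be uniform on $[J]$, and for a small $\varepsilon>0$ set
\[
\ell(x,z)=\big(\varepsilon^2+\|\chi_z(1-x)\|^2\big)^{1/2}.
\]
This loss is convex, differentiable and $1$-Lipschitz. The minimum of $f$ is $\varepsilon$, attained at the constant function $1\in\Omega$. With probability at least $3/4$ the $M$ samples are distinct, and we work on that event.

\emph{Reachable vectors.} Let $\mathcal U_i(t)$ be the span of the monomials $\prod_{z\in A}\chi_z$, where $A$ is a nonempty set of samples whose owners lie on a walk of length at most $t$ ending at $i$. This space contains $\mathcal U_{i'}(t-1)$ whenever $\dist(i,i')\le1$. It is closed under multiplication by any function of the variables $\chi_z$ owned by $i$.

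The gradient $\nabla\ell(x,z)$ is a positive multiple of $\chi_z(x-1)$. By the optimality condition, a proximal point of agent $i$ at $y$ has the form $(y+h)/(1+\lambda+h)$. Here $\lambda\ge0$ is the multiplier of the constraint, and $h$ is a nonnegative combination of the variables owned by $i$. Both operations preserve $\mathcal U_i(t)$. So all vectors of agent $i$ after $t$ rounds lie in $\mathcal U_i(t)$.

It follows that $q=1-\hat x$ is a multilinear polynomial with $q(0)=1$ whose monomials belong to $\mathcal F_T$. Write $\E_p$ for expectation under the Bernoulli$(p)$ product law, and put $Q(s)=q(\theta s,\dots,\theta s)$. Then $Q(s)=\E_{\theta s}q$ for $0\le s\le1$. For every $z$ that was not sampled,
\begin{equation}\label{Eb}
\|\chi_zq\|^2=\int p\,\E_pq^2\,d\nu(p)\ge\frac\theta2\,\E_\theta q^2+\frac\theta2\int sQ(s)^2\,d\nu_0(s).
\end{equation}

\emph{The estimate.} We claim that the right-hand side of \eqref{Eb} is at least $\theta/(8(2k+1)^2)$. We may assume that $\E_\theta q^2\le1$. Since $\mathcal F_T$ is closed under taking subsets, $q$ has an orthonormal expansion
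\[
q=\sum_{A\in\mathcal F_T}\hat q(A)\prod_{z\in A}\frac{\chi_z-\theta}{\sqrt{\theta(1-\theta)}},\qquad \sum_A\hat q(A)^2\le1 .
\]
For complex $s$ with $|s|=2$ we have $|\theta s-\theta|^2/(\theta(1-\theta))\le10\theta=\tau$. The Cauchy--Schwarz inequality then gives $|Q(s)|\le\sqrt Z$. By Cauchy's estimates, $Q$ differs on $[0,1]$ from its Taylor polynomial of degree $k$ by at most
\[
2^{-k}\sqrt Z\le2^{-k/2-6}\le\frac1{2(2k+1)} .
\]
Applying \eqref{riesz} to the Taylor polynomial gives $\int sQ^2\,d\nu_0\ge1/(4(2k+1)^2)$, which proves the claim. At least half of the elements of $[J]$ were not sampled, so $f(\hat x)\ge c\sqrt\tau/k$. Choosing $\varepsilon$ small enough proves \eqref{Zb}.

\emph{The examples.} In (1), a walk of length $T$ visits at most $T+1$ agents, so $Z_T(\tau)\le(1+\tau)^mn^{T+1}$. For $\tau=T/m$ we get $\log Z_T(\tau)\le CT\log n$, and \eqref{Zb} gives the stated bound.

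For (2), take a complete binary tree of depth $h$, and replace each edge entering generation $j$ by a path of length $2^j$. Then $n\asymp4^h$, and the root satisfies $V(o,r)\asymp m\min\{r^2,n\}$. Since always $N(T)\le m\min\{T^2,n\}$, we obtain $N(T)\asymp m\min\{T^2,n\}$.

Let $T\le4^h$, and choose $j\le h$ with $r=2^j\asymp\sqrt T$. The part of the tree up to generation $j$ has $O(T)$ vertices. Split each remaining path into segments of $r$ vertices. A walk of length $r$ meets $O(1)$ segments, so a walk of length $T$ meets $O(\sqrt T)$ of them. Every such walk is therefore contained in one of $n^{C\sqrt T}$ sets of at most $CT$ vertices. This gives
\[
Z_T(\tau)\le n^{C\sqrt T}(1+\tau)^{CmT}.
\]
For $\tau=1/(m\sqrt T)$ we get $\log Z_T(\tau)\le C\sqrt T\log n$, and \eqref{Zb} completes the proof.
\end{proof}

\end{document}
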